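\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MSC}{\mathrm{MSC}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Proof of the Complexity Bounds for Distributed Stochastic Optimization with Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
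Compressing messages makes each round of distributed optimization cheaper, but it increases the number of rounds. He, Huang, Chen, Yin and Yuan determined this increase up to logarithmic factors. Their main theorem gives lower bounds for strongly-convex, generally-convex and non-convex objectives, under unbiased or contractive compression.

We give a short, self-contained proof of all these lower bounds. In every case, an algorithm gains a new coordinate only when a coin shows heads, and the expected number of heads gives the bound. The non-convex instance is a sum of smoothed minima whose properties are checked in a few lines. No exponential tail bound, hypothesis test or earlier lower bound is needed. We also give a short proof that the bounds are nearly tight, using a different algorithm from theirs. It needs no restarts, and the logarithmic gap it leaves does not depend on the accuracy, the noise or the compression level.
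\end{abstract}

\section{Introduction}
When a model is trained on many workers, sending gradients to the server can cost more than computing them. A common remedy is to compress the messages. Convergence analyses usually assume only that the compressor is \emph{unbiased} with relative variance $\omega$, or \emph{contractive} with parameter $\delta$.

He et al.\ \cite{He23} found the limits of these two assumptions. Their main theorem \cite[Theorem 1]{He23} says that, in the worst case, unbiased compression multiplies the deterministic term of the complexity by $1+\omega$, on top of the usual sampling term. Its counterpart \cite[Theorem 2]{He23} gives the factor $1/\delta$ for contractive compression. Their algorithm NEOLITHIC shows that both results are nearly tight.

Each lower bound has two terms, and there are three function classes. The proof in \cite{He23} treats the six terms by separate examples. Two of them are referred to other papers, and a third relies on quoted properties of a special function. The analysis of NEOLITHIC is longer still. This suggests two questions:
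\begin{itemize}
\item \textit{Is there one elementary argument for all six terms that imports no lower bound?}
\item \textit{Can near-tightness be proved from one estimate that serves every function class and both compressor types?}
\end{itemize}

\begin{table}[t]
\centering\small
\caption{\small Ingredients of the lower-bound proofs. SC, GC and NC stand for strongly-convex, generally-convex and non-convex.}
\label{tab:proofs}
\begin{tabular}{lll}
\toprule
\textbf{Term} & \textbf{Proof in \cite{He23}} & \textbf{Proof here}\\
\midrule
SC, communication & quadratic chain in $\ell_2$, tail bound & quadratic chain in $\RR^d$, Jensen\\
SC, sampling & referred to \cite{Yuan22} & a parabola, Markov\\
GC, communication & a second quadratic chain, tail bound & SC with $\mu=8\epsilon/\Delta_x$\\
GC, sampling & Le Cam's method, KL divergence & SC with $\mu=8\epsilon/\Delta_x$\\
NC, communication & function quoted from \cite{Arj23,Car20}, tail bound & chain of smoothed minima, Markov\\
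NC, sampling & referred to \cite{Lu21,Yuan22} & the same chain, Markov\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}
We answer both questions affirmatively.
\begin{itemize}
\item We reprove Theorems 1 and 2 of \cite{He23}, with explicit constants, in finite dimension and for every $n\ge2$. The complete proof is Appendix~\ref{app:lower}, and it includes the parts that \cite{He23} takes from other papers. Table~\ref{tab:proofs} compares the two proofs.
\item We prove that the rates in Theorems 3--5 of \cite{He23} are attainable, using one error estimate for all cases (Appendix~\ref{app:upper}). This part concerns a different algorithm and is not a new analysis of NEOLITHIC. The algorithm avoids the extra factor $\ln(1/\epsilon)$ that the bounds for NEOLITHIC carry with contractive compressors in the generally-convex and non-convex cases. Removing that factor was left open in \cite{He23}.
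\end{itemize}

\subsection{Related Work}
\noindent\textbf{Lower bounds.}
The quadratic chain is due to Nesterov \cite{Nes04}, and Arjevani and Shamir \cite{AS15} divided its odd and even links between machines. Carmon et al.\ \cite{Car20} introduced zero-respecting algorithms and the standard non-convex chain. We keep their idea of making all gradient contributions agree in sign and inspecting the first small coordinate. We replace their symmetrized products of an exponential gate and a Gaussian integral by one monotone link. A trigonometric gate like ours also occurs in the product-weighted chain of \cite{SX26}. The oracle that hides the next coordinate behind a coin is from Arjevani et al.\ \cite{Arj23}.

\vspace{1.5mm}
\noindent\textbf{Communication compression.}
Huang et al.\ \cite{Huang22} proved the non-convex lower bound by combining a divided chain with compressors that share their randomness. The same plan is used in \cite{He23} and here, and it is adapted to independent compressors in \cite{HHY23}. Our compressor delivers either the whole message or nothing. It appears in \cite{Kol19}, and Yang, Li and Zhang \cite{Yang26} use it to prove regret lower bounds.

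\vspace{1.5mm}
\noindent\textbf{Error compensation.}
Error feedback goes back to \cite{Sei14}. EF21 \cite{Ric21} compresses the difference from a running gradient estimate, and EControl \cite{Gao24} combines the two mechanisms in one message. Our workers run a weighted form of EControl with feedback strength one. That choice is reported to be unstable in \cite{Gao24}. We stabilize it by the repeated compression of \cite{Huang22,He23}.

\vspace{1.5mm}
\noindent\textbf{Accelerated algorithms with communication compression.}
Our server obtains acceleration from averaging and optimism, following Cutkosky \cite{Cut19} and Joulani et al.\ \cite{Jou20}. Error feedback is paired with dual averaging in \cite{Gao25b,Yang26}, and \cite{Yang26} adds repeated compression and iterate averaging for non-smooth losses. For smooth convex problems, Gao et al.\ \cite{Gao25} give a general analysis of inexact acceleration that also covers NEOLITHIC. Their method ADEF avoids repeated compression. Its bound has $\delta^{-2}$ in place of $\delta^{-1}$ and an additional noise term.

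\section{Problem and Assumptions}
We work in the model of \cite{He23}. A server and $n$ workers solve
\[
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
where only worker $i$ has access to $f_i$. After a translation, the starting point is $0$. We write $f^\star=\inf f$ and $f_i^\star=\inf f_i$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Problem Setup}
\subsubsection{Function Class}
A function is $L$-smooth if its gradient is $L$-Lipschitz. In the class $\cF_L^{\Delta_f}$, each $f_i$ is $L$-smooth and $f(0)-f^\star\le\Delta_f$. In the class $\cF_{L,\mu}^{\Delta_x}$, each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $f$ has a minimizer with $\|x^\star\|^2\le\Delta_x$. Here $L,\Delta_f,\Delta_x>0$ and $0\le\mu\le L$. The case $\mu=0$ is called generally-convex. For $\mu>0$ we put $\kappa=L/\mu$.

\subsubsection{Gradient Oracle Class}
An oracle $O_i\in\cO_{\sigma^2}$ satisfies $\EE O_i(x)=\nabla f_i(x)$ and $\EE\|O_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$. Its randomness is independent across workers and queries.

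\subsubsection{Compressor Class}
The classes $\cU_\omega$, for $\omega\ge0$, and $\cC_\delta$, for $0<\delta\le1$, consist of the random maps $C$ such that, for all $v$,
\begin{align*}
\cU_\omega:&\quad \EE C(v)=v,\quad \EE\|C(v)-v\|^2\le\omega\|v\|^2;\\
\cC_\delta:&\quad \EE\|C(v)-v\|^2\le(1-\delta)\|v\|^2.
\end{align*}
Each round uses fresh randomness, which the workers may share. To treat both classes together, we set
\[
p=\frac1{1+\omega}\ \text{ for }\cU_\omega,\qquad p=\delta\ \text{ for }\cC_\delta.
\]

\subsubsection{Algorithm Class}
Communication proceeds in synchronous rounds. In a round, each worker $i$ chooses a vector $v_i$, the server receives $C_i(v_i)$, and the server may then broadcast without compression. In $t$ \emph{iterations}, each worker makes at most $t$ oracle queries and takes part in at most $t$ rounds.

Algorithms may be randomized, and they are \emph{zero-respecting}. This means that a coordinate of a worker's query or message can be non-zero only if it was non-zero in a vector the worker has seen: one of its oracle answers, one of its compressed messages, or a broadcast. Likewise, a coordinate of a broadcast or of the server's output can be non-zero only if it was non-zero in a message the server has received.

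\subsection{Complexity Metric}
Let $\hat x^t$ be the output after $t$ iterations. For a given algorithm and instance, $T_\epsilon$ is the least $t$ with $\EE f(\hat x^t)-f^\star\le\epsilon$ in the convex cases, and with $\EE\|\nabla f(\hat x^t)\|^2\le\epsilon$ in the non-convex case.

\section{Lower Bounds}
\subsection{Unbiased Compressor}
\begin{theorem}[Unbiased compressor]\label{thm:unbiased}
Let $n\ge2$, $\sigma\ge0$, $\omega\ge0$ and $p=1/(1+\omega)$. In each case below there are a dimension $d$, functions in the stated class, oracles in $\cO_{\sigma^2}$ and compressors in $\cU_\omega$ on which every algorithm obeys the stated bound (proof in Appendix~\ref{app:thm1}).
\begin{itemize}
\item \textbf{Strongly-convex:} for $\cF_{L,\mu}^{\Delta_x}$ with $\mu>0$, and $0<\epsilon\le\mu\Delta_x/8$,
\[
T_\epsilon\ge\max\left\{\frac{\sigma^2}{16\mu n\epsilon},\ \frac{\sqrt{\kappa-1}}{6p}\ln\frac{\mu\Delta_x}{4\epsilon}\right\}.
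\]
\item \textbf{Generally-convex:} for $\cF_{L,0}^{\Delta_x}$ and $0<\epsilon\le L\Delta_x/16$,
\[
T_\epsilon\ge\max\left\{\frac{\Delta_x\sigma^2}{128n\epsilon^2},\ \frac1{35p}\sqrt{\frac{L\Delta_x}{\epsilon}}\right\}.
\]
\item \textbf{Non-convex:} for $\cF_L^{\Delta_f}$ and $0<\epsilon\le L\Delta_f/504$,
\[
T_\epsilon\ge\max\left\{\frac{L\Delta_f\sigma^2}{8064n\epsilon^2},\ \frac{L\Delta_f}{2016p\epsilon}\right\}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Consistency with prior works.}
A maximum of two terms is at least half their sum. Also, $\ln\frac{\mu\Delta_x}{4\epsilon}\ge\frac13\ln\frac{\mu\Delta_x}{\epsilon}$ in the stated range, and $\kappa-1\ge\kappa/2$ for $\kappa\ge2$. We therefore recover the three bounds of \cite[Theorem 1]{He23}:
\[
\Omega\Big(\tfrac{\sigma^2}{\mu n\epsilon}+(1+\omega)\sqrt\kappa\ln\tfrac{\mu\Delta_x}{\epsilon}\Big),\quad
\Omega\Big(\tfrac{\Delta_x\sigma^2}{n\epsilon^2}+(1+\omega)\sqrt{\tfrac{L\Delta_x}{\epsilon}}\Big),\quad
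\Omega\Big(\tfrac{L\Delta_f\sigma^2}{n\epsilon^2}+\tfrac{(1+\omega)L\Delta_f}{\epsilon}\Big).
\]

\begin{remark}[Dependence on $\epsilon$]
The instance depends on $\epsilon$, as it does in the proof in \cite{He23}. This cannot be avoided in general. If $\sigma=\omega=0$, gradient descent on a fixed non-convex instance has summable squared gradient norms, so $T_\epsilon=o(1/\epsilon)$. The generally-convex range is misprinted as $\epsilon\le c\mu\Delta_x$ in \cite[Theorem 1]{He23}. We use the range $\epsilon\le cL\Delta_x$ of its proof.
\end{remark}

\begin{remark}[Condition numbers near one]
For $1<\kappa<2$, the constant in the first $\Omega(\cdot)$ depends on $\kappa$. This is also unavoidable, since exact gradient descent contracts the distance to $x^\star$ by the factor $1-1/\kappa$, which tends to $0$. Our proof gives the sharper coefficient $1/(2p\alpha)$ in place of $\sqrt{\kappa-1}/(6p)$, where $\sinh(\alpha/2)=\frac32(\kappa-1)^{-1/2}$. The proof in \cite{He23} gives a coefficient of order $1/(p\alpha')$, where $\sinh(\alpha'/2)=(\kappa-1)^{-1/2}$. Since $\alpha\le\frac32\alpha'$, nothing is lost. At $\kappa=1$, the range of $\epsilon$ in that proof is empty.
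\end{remark}

\subsection{Contractive Compressor}
\begin{theorem}[Contractive compressor]\label{thm:contractive}
For $0<\delta\le1$, Theorem~\ref{thm:unbiased} holds with $\cC_\delta$ in place of $\cU_\omega$ and with $p=\delta$ (proof in Appendix~\ref{app:thm2}).
\end{theorem}

\section{A Nearly Optimal Algorithm}
This section and the next concern tightness. The proof of the lower bounds does not use them.

\subsection{Multi-Step Compression}
Put $\tilde C_i=C_i$ for a contractive compressor and $\tilde C_i=pC_i$ for an unbiased one. To transmit $v$, worker $i$ starts from $m=0$ and repeats the following $R$ times: it sends $C_i(v-m)$, and both sides replace $m$ by $m+\tilde C_i(v-m)$. Call the final value $\MSC_i(v)$. This procedure and the next lemma are from \cite{Huang22,He23}.

\begin{lemma}[MSC property]\label{lem:msc}
For every $v$, $\EE\|v-\MSC_i(v)\|^2\le(1-p)^R\|v\|^2$ (proof in Appendix~\ref{app:msc}).
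\end{lemma}

\subsection{The Algorithm}
NEOLITHIC transmits each gradient from scratch. In Algorithm~\ref{alg}, a worker transmits only the difference from the server's current estimate $h_i$, together with the previous transmission error $e_i$. The compression error is then controlled by differences of consecutive gradients, which the usual descent inequalities can absorb. A bar denotes the average over workers.

\begin{algorithm}[t]
\caption{Multi-step compression with memory}\label{alg}
\KwIn{$K$, $R$, batch sizes $B_k$, weights $a_k$ and $\lambda_k$; $A_k=a_1+\dots+a_k$}
Set $x^1=w^1=0$ and $h_i^0=e_i^0=0$\;
\For{$k=1,\dots,K$}{
\textbf{On each worker $i$, after receiving $x^k$:}\\
\quad $g_i^k=(\text{mean of $B_k$ oracle answers at }x^k)-\mu x^k$\;
\quad $r_i^k=e_i^{k-1}+a_k(g_i^k-h_i^{k-1})$\;
\quad Transmit $m_i^k=\MSC_i(r_i^k)$ and keep $e_i^k=r_i^k-m_i^k$\;
\quad $h_i^k=h_i^{k-1}+m_i^k/a_k$, which the server also computes\;
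\textbf{On the server:}\\
\quad Non-convex case: $x^{k+1}=x^k-\bar h^k/(2L)$\;
\quad Convex cases: $w^{k+1}=-\big(\sum_{j\le k}a_j\bar h^j+a_{k+1}\bar h^k\big)/\lambda_{k+1}$ and $x^{k+1}=(A_kx^k+a_{k+1}w^{k+1})/A_{k+1}$\;
}
\Return $x^K$ in the convex cases, and a uniformly random one of $x^1,\dots,x^K$ otherwise
\end{algorithm}

In the non-convex case we take $\mu=0$ and $a_k=\lambda_k=1$. In the convex cases we take $A_0=0$ and
\begin{equation}\label{eq:weights}
a_1=1,\qquad a_k=\max\Big\{\sqrt{A_{k-1}},\ \sqrt{\tfrac{\mu}{12L}}\,A_{k-1}\Big\}\quad(k\ge2),\qquad \lambda_k=12L+\mu A_k.
\end{equation}
Let $\Gamma_1=L^2\Delta_x$ in the convex cases and $\Gamma_1=2L\Delta_f$ otherwise. Then $\|\nabla f(0)\|^2\le2L(f(0)-f^\star)\le\Gamma_1$. Fix any $\chi$ with $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\chi\Gamma_1$, and set
\begin{equation}\label{eq:R}
\Lambda=\ln\big(100(n+\chi)\big),\qquad R=\lceil\Lambda/p\rceil.
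\end{equation}
Each party forms only linear combinations of vectors it has seen, so the algorithm is zero-respecting. It uses at most $\sum_{k\le K}(B_k+R)$ iterations.

\section{Convergence Analysis}
\begin{theorem}[Upper bounds]\label{thm:upper}
Let $n\ge1$, $\sigma\ge0$, and let the compressors lie in $\cU_\omega$ or in $\cC_\delta$. Let $0<\epsilon\le L\Delta_x$ in the convex cases and $0<\epsilon\le2L\Delta_f$ in the non-convex case. With $K$ and $B_k$ as in Appendix~\ref{app:upper}, where the proof is given, Algorithm~\ref{alg} reaches accuracy $\epsilon$ within the following numbers of iterations. The implied constants are absolute.
\begin{itemize}
\item \textbf{Strongly-convex:} $\displaystyle O\left(\frac{\sigma^2}{\mu n\epsilon}+\frac\Lambda p\sqrt\kappa\,\ln\Big(2+\frac{\mu\Delta_x}{\epsilon}\Big)\right)$.
\item \textbf{Generally-convex:} $\displaystyle O\left(\frac{\Delta_x\sigma^2}{n\epsilon^2}+\frac\Lambda p\sqrt{\frac{L\Delta_x}{\epsilon}}\right)$.
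\item \textbf{Non-convex:} $\displaystyle O\left(\frac{L\Delta_f\sigma^2}{n\epsilon^2}+\frac\Lambda p\cdot\frac{L\Delta_f}{\epsilon}\right)$.
\end{itemize}
For larger $\epsilon$, the starting point is already accurate enough.
\end{theorem}

\begin{remark}[Tightness of the lower bounds]
The upper bounds of \cite{He23} hide logarithms of the problem parameters, including $\sigma$, $p$ and $G^\star=f^\star-\frac1n\sum_if_i^\star$. Since $\|\nabla f_i(0)\|^2\le2L(f_i(0)-f_i^\star)$, we may take $\chi=1+2LG^\star/\Gamma_1$. Hence Theorem~\ref{thm:upper} attains all six of their rates. It differs from Theorems~\ref{thm:unbiased} and~\ref{thm:contractive} only by the factor $\Lambda$ in the communication term (for $\kappa\ge2$ in the strongly-convex case). This factor does not depend on $\epsilon$, $\sigma$ or $p$.
\end{remark}

\section{Conclusion}
The lower bounds of \cite{He23} follow from counting heads on three explicit functions, and their near-tightness follows from one bound on the transmission error. We do not know how much of the factor $\Lambda$ is necessary. Like NEOLITHIC, Algorithm~\ref{alg} sends at least $1/p$ messages per update. It serves to establish the worst-case complexity, and we make no claim about its practical performance.

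\appendix
\section{Lower Bounds}\label{app:lower}
In this appendix, $x_j$ is the $j$-th coordinate of $x\in\RR^d$. For $k\ge0$, let $V_k=\{x:x_j=0\text{ for all }j>k\}$. A \emph{chain} is a function
\[
f(x)=\frac\mu2\|x\|^2+\sum_{j=1}^d\ell_j(x_{j-1},x_j),\qquad \nabla\ell_j(0,0)=0,
\]
where $x_0$ is a fixed constant and $\mu\ge0$. We call the $\ell_j$ its \emph{links}. At a point of $V_k$, the links $j\ge k+2$ have zero gradient, and the links $j\le k$ involve no coordinate beyond $k$. Thus \emph{only link $k+1$ can move the gradient out of $V_k$}, and $\nabla f(V_k)\subseteq V_{k+1}$.

The next two lemmas slow down an algorithm by placing a coin in the compressors or in the oracles.

\begin{lemma}[A coin in the compressors]\label{lem:comp}
Let $n\ge2$, and let $f$ be a chain with $\beta$-smooth links. Then $f$ is the average of $(\mu+3\beta)$-smooth functions $f_1,\dots,f_n$, which are $\mu$-strongly convex if the links are convex, with the following property. For exact oracles and suitable compressors in $\cU_\omega$, every algorithm has $\hat x^t\in V_N$, where $N$ is a random variable with $\EE N=pt$.
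\end{lemma}
\begin{proof}
Let $n_i$ be the number of workers whose index has the parity of $i$, and set
\[
f_i(x)=\frac\mu2\|x\|^2+\frac n{n_i}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\ell_j(x_{j-1},x_j).
\]
These functions average to $f$. Links of equal parity act on disjoint coordinates, and $n/n_i\le3$, which gives the smoothness. The convexity claim is clear. If $k\equiv i\pmod2$, worker $i$ does not hold link $k+1$, so
\begin{equation}\label{eq:invariant}
\nabla f_i(V_k)\subseteq V_k\qquad\text{whenever }k\equiv i\pmod 2.
\end{equation}
In each round, toss one coin $\xi\sim\mathrm{Bernoulli}(p)$ for all workers, and let $C_i(v)=\xi v/p$. This compressor is unbiased, with variance $(1/p-1)\|v\|^2=\omega\|v\|^2$.

Let $m$ be the number of heads ($\xi=1$) so far, and let $k_i\in\{m,m+1\}$ have the parity of $i$. We claim that the server has seen only vectors in $V_m$, and worker $i$ only vectors in $V_{k_i}$. Queries preserve this by \eqref{eq:invariant}, and broadcasts preserve it because $m\le k_i$. Compression creates no non-zero coordinate. A round with tails delivers only zeros. A round with heads delivers vectors in $V_{m+1}$, raises $m$ by one, and lowers no $k_i$. So the claim holds, and we take $N$ to be the number of heads among the first $t$ coins.
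\end{proof}

\begin{lemma}[A coin in the oracles]\label{lem:noise}
Let $G>0$. Suppose that $\nabla f(V_k)\subseteq V_{k+1}$ and $|\partial_{k+1}f|\le G$ on $V_k$, for $0\le k<d$. Give every worker the function $f$ and the identity compressor. There are oracles in $\cO_{\sigma^2}$ for which every algorithm satisfies
\[
\PP(\hat x^t_d=0)\ge\frac12\qquad\text{whenever}\qquad t\le\frac{d\sigma^2}{2nG^2}.
\]
\end{lemma}
\begin{proof}
Put $\rho=G^2/(G^2+\sigma^2)$. At a query $x$, let $k$ be least with $x\in V_k$, and toss a fresh coin $\xi\sim\mathrm{Bernoulli}(\rho)$. Return $\nabla f(x)$, with coordinate $k+1$ multiplied by $\xi/\rho$ if $k<d$. This oracle is unbiased, with variance at most $G^2(1/\rho-1)=\sigma^2$. The answer lies in $V_k$ on tails and in $V_{k+1}$ on heads. Hence $\hat x^t\in V_N$, where $N$ counts the heads among the first $t$ coins of all $n$ workers. Markov's inequality gives $\PP(N\ge d)\le nt\rho/d\le1/2$.
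\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{app:thm1}
It suffices to give one example for each term of the maximum and to use the example for the larger term.

\subsubsection{Strongly-Convex Case}
\textbf{Example 1 (communication).}
We may assume $\kappa>1$. Put $c=(L-\mu)/9$, and define $q=e^{-\alpha}\in(0,1)$ by $q+q^{-1}-2=\mu/c$. Then $\alpha^2\le2\cosh\alpha-2=9/(\kappa-1)$. Choose $d$ so large that $\frac{\mu\Delta_x}2q^{2d}\le\epsilon$, and let
\[
f(x)=\frac\mu2\|x\|^2+\frac c2\sum_{j=1}^d(x_j-x_{j-1})^2+\frac c2(1-q)x_d^2.
\]
Count the last term as part of link $d$. The links are then convex and $3c$-smooth, so the functions $f_i$ of Lemma~\ref{lem:comp} are $\mu$-strongly convex and $L$-smooth.

With the convention $x_{d+1}=qx_d$, we have $\partial_jf(x)=\mu x_j+c(2x_j-x_{j-1}-x_{j+1})$ for $1\le j\le d$. So the minimizer is $x_j^\star=x_0q^j$. Choose $x_0$ to make $\|x^\star\|^2=\Delta_x$. For $k\le d$, the coordinates $j>k$ carry the fraction $(q^{2k}-q^{2d})/(1-q^{2d})$ of $\|x^\star\|^2$. Hence, for every $k\ge0$ and $x\in V_k$,
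\[
f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2\ge\frac{\mu\Delta_x}2\big(q^{2k}-q^{2d}\big)\ge\frac{\mu\Delta_x}2e^{-2\alpha k}-\epsilon.
\]
By Lemma~\ref{lem:comp} and Jensen's inequality, $\EE f(\hat x^t)-f^\star\ge\frac{\mu\Delta_x}2e^{-2\alpha pt}-\epsilon$. Accuracy $\epsilon$ therefore requires
\[
t\ge\frac1{2p\alpha}\ln\frac{\mu\Delta_x}{4\epsilon}\ge\frac{\sqrt{\kappa-1}}{6p}\ln\frac{\mu\Delta_x}{4\epsilon}.
\]

\noindent\textbf{Example 2 (sampling).}
Take $d=1$ and $f(x)=\frac\mu2(x-b)^2$, where $b=\sqrt{8\epsilon/\mu}\le\sqrt{\Delta_x}$. Lemma~\ref{lem:noise} applies with $G^2=f'(0)^2=8\mu\epsilon$. If $t\le\sigma^2/(16\mu n\epsilon)$, the output is $0$ with probability at least $1/2$. Since $f(0)-f^\star=4\epsilon$, the expected error is then at least $2\epsilon$.

\subsubsection{Generally-Convex Case}
Since $\cF_{L,\mu}^{\Delta_x}\subseteq\cF_{L,0}^{\Delta_x}$, we may apply the previous case with $\mu=8\epsilon/\Delta_x$. Here $\kappa\ge2$, so $\kappa-1\ge L\Delta_x/(16\epsilon)$. The first term becomes $\Delta_x\sigma^2/(128n\epsilon^2)$. The second is at least $\frac{\ln2}{24p}\sqrt{L\Delta_x/\epsilon}$, and $\frac{\ln 2}{24}>\frac1{35}$.

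\subsubsection{Non-Convex Case}
Let $\theta(s)=\min\{\max\{s,0\},1\}$, and define
\[
\psi(u)=1-\cos(\pi\theta(u)),\qquad \ell(u,v)=\int_0^{\psi(u)-v}\theta(s)\,ds-\psi(u).
\]
The gate $\psi$ rises from $0$ to $2$ on $[0,1]$ and is constant on either side. The link $\ell$ is a smoothed form of $-\min\{\psi(u),v\}$.

\begin{lemma}\label{lem:link}
Let $F(x)=\sum_{j=1}^d\ell(x_{j-1},x_j)$ with $x_0=1$. Then:
\begin{enumerate}
\item $F$ is a chain with $\mu=0$ and $21$-smooth links.
\item $F(0)-\inf F\le2d$.
\item $|\partial_{k+1}F|\le1$ on $V_k$, for $0\le k<d$.
\item $\|\nabla F(x)\|\ge1$ whenever $x_d=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative $\psi'(u)=\pi\sin(\pi\theta(u))$ lies in $[0,\pi]$ and is $\pi^2$-Lipschitz. With $z=\psi(u)-v$,
\begin{equation}\label{eq:link}
\partial_u\ell=-\psi'(u)\big(1-\theta(z)\big)\le0,\qquad \partial_v\ell=-\theta(z)\in[-1,0].
\end{equation}

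(1) Both derivatives vanish at $(0,0)$. For two points $(u,v)$ and $(\tilde u,\tilde v)$, the difference of the gradients is
\[
\big(\theta(z)-\theta(\tilde z)\big)\,\big(\psi'(u),-1\big)-\big(1-\theta(\tilde z)\big)\,\big(\psi'(u)-\psi'(\tilde u),\,0\big).
\]
Since $\theta$ is $1$-Lipschitz and $z$ is $\sqrt{1+\pi^2}$-Lipschitz, $\nabla\ell$ has Lipschitz constant at most $(1+\pi^2)+\pi^2<21$.

(2) We have $\ell\ge-2$ and $F(0)=\ell(1,0)=-1/2$.

(3) On $V_k$, only link $k+1$ contributes to $\partial_{k+1}F$, and $|\partial_v\ell|\le1$.

(4) Let $j\ge1$ be the first index with $x_j<1$. Then $\psi(x_{j-1})-x_j=2-x_j>1$, so link $j$ contributes $-1$ to $\partial_jF(x)$. Link $j+1$, if present, contributes at most $0$ by \eqref{eq:link}.
\end{proof}

Now set
\[
G=2\sqrt\epsilon,\qquad \lambda=\frac{63G}L,\qquad d=\Big\lfloor\frac{L\Delta_f}{504\epsilon}\Big\rfloor\ge\frac{L\Delta_f}{1008\epsilon},\qquad f(x)=G\lambda F(x/\lambda).
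\]
The links of $f$ are $(L/3)$-smooth. So the $f_i$ of Lemma~\ref{lem:comp} are $L$-smooth, and so is their average $f$. Also $f(0)-f^\star\le2dG\lambda=504d\epsilon/L\le\Delta_f$. Since $\nabla f(x)=G\nabla F(x/\lambda)$, we have $\|\nabla f(x)\|^2\ge4\epsilon$ whenever $x_d=0$. Accuracy $\epsilon$ is therefore impossible as long as $\PP(\hat x_d^t=0)\ge1/2$.

\vspace{1.5mm}
\noindent\textbf{Example 1 (communication).}
In Lemma~\ref{lem:comp}, Markov's inequality gives $\PP(N\ge d)\le pt/d$. Hence $T_\epsilon\ge d/(2p)\ge L\Delta_f/(2016p\epsilon)$.

\vspace{1.5mm}
\noindent\textbf{Example 2 (sampling).}
Lemma~\ref{lem:noise} applies by Lemma~\ref{lem:link}(3). Hence $T_\epsilon\ge d\sigma^2/(8n\epsilon)\ge L\Delta_f\sigma^2/(8064n\epsilon^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:contractive}}\label{app:thm2}
In Lemma~\ref{lem:comp}, take $p=\delta$ and $C_i(v)=\xi v$. Then $\EE\|C_i(v)-v\|^2=(1-\delta)\|v\|^2$. The identity compressor of Lemma~\ref{lem:noise} also lies in $\cC_\delta$. The rest of the proof is unchanged. \qed

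\section{Upper Bounds}\label{app:upper}
\subsection{MSC Property}\label{app:msc}
For $C\in\cU_\omega$ we have $p\omega=1-p$, and so
\[
\EE\|pC(v)-v\|^2\le\big(p^2\omega+(1-p)^2\big)\|v\|^2=(1-p)\|v\|^2.
\]
Thus $\tilde C_i\in\cC_p$ for both compressor types. Each round multiplies $\EE\|v-m\|^2$ by at most $1-p$, which proves Lemma~\ref{lem:msc}. \qed

\subsection{Useful Notations and Lemmas}
In all cases, $\lambda_k$ is non-decreasing and $a_{k+1}\le2a_k$. For the weights \eqref{eq:weights}, this holds because $a_2=1$ and, for $k\ge2$, $a_k\le A_{k-1}$ and hence $A_k\le2A_{k-1}$.

Let $\phi_i=f_i-\frac\mu2\|\cdot\|^2$, so that $g_i^k$ is a conditionally unbiased estimate of $\nabla\phi_i(x^k)$. Define
\[
b_k=\frac{a_k}{\sqrt{\lambda_k}},\qquad \nu_k=\frac{\sigma^2}{nB_k},\qquad
\Gamma_k=\frac1n\sum_{i=1}^n\EE\|\nabla\phi_i(x^k)-\nabla\phi_i(x^{k-1})\|^2\quad(k\ge2).
\]
For an array $v=(v_i^k)$ of random vectors, define the norm
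\[
\tn{v}^2=\sum_{k=1}^K\frac1{n\lambda_k}\sum_{i=1}^n\EE\|v_i^k\|^2.
\]
We regard $\bar v$ as an array that is constant in $i$. The norm does not increase when we average over workers, or when we delay the index $k$ and pad with zeros. All the second moments below are finite, by induction on $k$.

\begin{lemma}[Transmission error]\label{lem:track}
Let $Q=\sum_{k=1}^Kb_k^2(3\Gamma_k+15\nu_k)$. Then $\tn{e}\le\frac15\sqrt Q$ and $\tn{\bar r}\le2\sqrt Q$.
\end{lemma}
\begin{proof}
The worker's updates give
\begin{equation}\label{eq:feedback}
a_k(g_i^k-h_i^k)=e_i^k-e_i^{k-1}.
\end{equation}
Put $D_i^k=a_k(g_i^k-g_i^{k-1})$, with $g_i^0=0$. Then $r_i^1=D_i^1$ and, by \eqref{eq:feedback},
\[
r_i^k=D_i^k+e_i^{k-1}+\frac{a_k}{a_{k-1}}\big(e_i^{k-1}-e_i^{k-2}\big)\qquad(k\ge2).
\]
Hence $\tn{r-D}\le5\tn{e}$. Let $\tau=(n+\chi)^{-1/2}\le1$. Lemma~\ref{lem:msc} and \eqref{eq:R} give $\tn{e}\le\frac\tau{10}\tn{r}\le\frac\tau{10}\tn{D}+\frac12\tn{e}$. Therefore
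\[
5\tn{e}\le\tau\tn{D},\qquad \tn{\bar r}\le\tn{\bar D}+\tau\tn{D}.
\]

It remains to show that $\tn{\bar D}^2\le Q$ and $\tau^2\tn{D}^2\le Q$. Write $g_i^k-g_i^{k-1}$ as the sum of three terms: the difference of the exact gradients, the noise at step $k$, and minus the noise at step $k-1$. For $k=1$, the first term is $\nabla f_i(0)$ and the third is absent, so we put $\nu_0=0$. The noise at step $k$ has second moment at most $n\nu_k$ on each worker, and at most $\nu_k$ after averaging. Since $\tau^2n\le1$ and $\tau^2\chi\le1$, both $\tn{\bar D}^2$ and $\tau^2\tn{D}^2$ are at most
\[
3\sum_{k=1}^Kb_k^2(\Gamma_k+\nu_k+\nu_{k-1}).
\]
This is at most $Q$, because $b_k\le2b_{k-1}$.
\end{proof}

\subsection{Non-Convex Case}
Take $K=\lceil12L\Delta_f/\epsilon\rceil$ and $B_k=B=1+\lfloor14\sigma^2/(n\epsilon)\rfloor$, so that $\nu_k=\nu\le\epsilon/14$. Smoothness gives $f(x^{k+1})\le f(x^k)-\frac1{2L}\langle\nabla f(x^k),\bar h^k\rangle+\frac1{8L}\|\bar h^k\|^2$, which rearranges to
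\[
\|\nabla f(x^k)\|^2\le4L\big(f(x^k)-f(x^{k+1})\big)-2L^2\|x^{k+1}-x^k\|^2+\|\bar h^k-\nabla f(x^k)\|^2.
\]
By \eqref{eq:feedback} and Lemma~\ref{lem:track}, $\tn{\bar h-\bar g}\le2\tn{e}\le\frac25\sqrt Q$. Thus
\[
\sum_{k=1}^K\EE\|\bar h^k-\nabla f(x^k)\|^2\le\frac8{25}Q+2K\nu\le\sum_{k=1}^K\Gamma_k+7K\nu.
\]
Now $\Gamma_1=2L\Delta_f$, and $\Gamma_k\le L^2\EE\|x^k-x^{k-1}\|^2$ for $k\ge2$. Summing the descent inequality therefore gives
\[
\frac1K\sum_{k=1}^K\EE\|\nabla f(x^k)\|^2\le\frac{6L\Delta_f}K+7\nu\le\epsilon.
\]
The cost $K(B+R)$ is as stated in Theorem~\ref{thm:upper}.

\subsection{Generally-Convex and Strongly-Convex Cases}
Let $K$ be the first index with $A_K\ge14L\Delta_x/\epsilon$. Then $K\ge2$ and $A_K\le28L\Delta_x/\epsilon$. Take
\[
S=\sum_{k=1}^Kb_k,\qquad B_k=1+\Big\lfloor\frac{60\sigma^2b_kS}{n\epsilon A_K}\Big\rfloor,\qquad\text{so that}\qquad 30\sum_{k=1}^Kb_k^2\nu_k\le\frac{\epsilon A_K}2.
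\]
Steps 1 and 2 are the argument of \cite{Cut19,Jou20}, with $\bar r^k$ as the prediction error.

\vspace{1.5mm}
\noindent(Step 1: averaging.)
Each $\phi_i$ is convex and $L$-smooth. By \cite[Theorem 2.1.5]{Nes04}, it satisfies
\[
\phi_i(x)-\phi_i(y)\le\langle\nabla\phi_i(x),x-y\rangle-\tfrac1{2L}\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2.
\]
Apply this at $x=x^k$, once with $y=x^{k-1}$ and weight $A_{k-1}$ (for $k\ge2$), and once with $y=x^\star$ and weight $a_k$. Average over $i$, sum over $k$, and use $A_kx^k-A_{k-1}x^{k-1}=a_kw^k$. Since $w^k$ is fixed before the samples of step $k$ are drawn, the function $\phi=\frac1n\sum_i\phi_i$ satisfies
\[
A_K\EE\big[\phi(x^K)-\phi(x^\star)\big]\le\EE\sum_{k=1}^Ka_k\langle\bar g^k,w^k-x^\star\rangle-\sum_{k=2}^K\frac{A_{k-1}}{2L}\Gamma_k.
\]
By convexity, $A_K\|x^K\|^2\le\sum_ka_k\|w^k\|^2$. Hence
\begin{equation}\label{eq:average}
A_K\big(\EE f(x^K)-f^\star\big)\le\EE W-\sum_{k=2}^K\frac{A_{k-1}}{2L}\Gamma_k,
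\end{equation}
where $W=\sum_{k\le K}a_k\big[\langle\bar g^k,w^k-x^\star\rangle+\frac\mu2\|w^k\|^2-\frac\mu2\|x^\star\|^2\big]$.

\vspace{1.5mm}
\noindent(Step 2: bounding $W$.)
For $k\ge0$, let $\Psi_k(w)=\langle\sum_{j\le k}a_j\bar g^j,w\rangle+\frac{\lambda_k}2\|w\|^2$. By the server's update and \eqref{eq:feedback}, for $k\ge1$,
\[
\nabla\Psi_k(w^k)=\sum_{j<k}a_j(\bar g^j-\bar h^j)+a_k(\bar g^k-\bar h^{k-1})=\bar r^k.
\]
So $\Psi_k(w^k)=\min\Psi_k+\|\bar r^k\|^2/(2\lambda_k)$, while $\Psi_{k-1}(w^k)\ge\min\Psi_{k-1}$. The minima telescope, and $\min\Psi_0=0$, which gives
\[
W=\sum_{k=1}^K\big[\Psi_k(w^k)-\Psi_{k-1}(w^k)\big]-\Psi_K(x^\star)+\Psi_0(x^\star)\le\sum_{k=1}^K\frac{\|\bar r^k\|^2}{2\lambda_k}+6L\Delta_x.
\]
Lemma~\ref{lem:track} now yields $\EE W\le6L\Delta_x+\sum_kb_k^2(6\Gamma_k+30\nu_k)$.

\vspace{1.5mm}
\noindent(Step 3: accuracy.)
For $k\ge2$, \eqref{eq:weights} gives $12La_k^2\le A_{k-1}\lambda_k$, that is, $6b_k^2\le A_{k-1}/(2L)$. So the negative sum in \eqref{eq:average} absorbs every $\Gamma_k$ with $k\ge2$. Also $6b_1^2\Gamma_1\le L\Delta_x/2$. We conclude that
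\[
\EE f(x^K)-f^\star\le\frac{7L\Delta_x}{A_K}+\frac\epsilon2\le\epsilon.
\]

\noindent(Step 4: cost.)
The number of iterations is at most
\[
K(R+1)+\frac{60\sigma^2}{n\epsilon}\cdot\frac{S^2}{A_K}.
\]
For $k\ge2$ we have $A_k\ge A_{k-1}+\sqrt{A_{k-1}}$ and $A_{k-1}\ge1$, so $\sqrt{A_k}\ge\sqrt{A_{k-1}}+\frac13$. Thus $A_k\ge k^2/9$ and $K=O(\sqrt{L\Delta_x/\epsilon})$. Since $\lambda_k\ge12L$, we also have $S^2/A_K\le A_K/(12L)\le3\Delta_x/\epsilon$. This proves the generally-convex bound.

If $\mu>0$, then $A_k\ge\kappa$ after $\lceil3\sqrt\kappa\rceil$ steps, and each further step multiplies $A_k$ by at least $1+1/\sqrt{12\kappa}$. Hence $K=O\big(\sqrt\kappa\ln(2+\mu\Delta_x/\epsilon)\big)$. Finally,
\[
b_k\le\frac{A_k-A_{k-1}}{\sqrt{\mu A_k}}\le\frac2{\sqrt\mu}\big(\sqrt{A_k}-\sqrt{A_{k-1}}\big),
\]
so $S^2/A_K\le4/\mu$. This proves the strongly-convex bound and completes the proof of Theorem~\ref{thm:upper}. \qed

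\end{document}
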